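# The Chambolle–Pock Method with a Generic Mismatched Adjoint Converges Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implementations of the Chambolle–Pock method often use an approximation $V^*$ in place of the adjoint $A^*$. Lorenz and Schneppe proved convergence when both functions in the saddle point problem are strongly convex, and showed that the iteration can diverge otherwise. We prove that such failures are exceptional when the mismatch is small.

For a smooth data term and an arbitrary convex regularizer, with bounded solution set and nonzero residual, the unmodified iteration converges linearly for all but a fraction $O(\delta)$ of the operators with $\|V-A\|\le\delta$. This order is optimal. For two arbitrary convex functions and data with a unique minimizer and nonzero dual solution, the fraction tends to zero on average over the data. For least squares and Gaussian mismatch we obtain a dimension-free criterion: the fixed point is unique and locally linearly attracting with high probability as soon as the effect of the mismatch is small compared with the residual.

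## 1 Introduction

Variational methods for inverse problems lead to problems of the form

$$\min_{x\in\mathbb R^n}\;F(Ax+b)+G(x) \tag{1}$$

with $A\in\mathbb R^{m\times n}$, data $b\in\mathbb R^m$, and proper, convex, lower semicontinuous $F$ and $G$. Primal-dual methods look for a saddle point $u^*=(x^*,y^*)$ of $G(x)+\langle Ax+b,y\rangle-F^*(y)$. If $F=\frac12\|\cdot\|^2$, then $y^*$ is the residual $Ax^*+b$. We study the iteration

$$\begin{aligned}x^{i+1}&=\operatorname{prox}_{\tau G}(x^i-\tau V^*y^i),\\ y^{i+1}&=\operatorname{prox}_{\sigma F^*}\big(y^i+\sigma(A(2x^{i+1}-x^i)+b)\big),\end{aligned}\qquad \tau\sigma\|A\|^2<1. \tag{2}$$

For $V=A$ this is the method of Chambolle and Pock [5], which converges whenever a saddle point exists. In tomography, projection and backprojection are commonly discretized separately, so that $V\ne A$ [23].

Lorenz and Schneppe [16] proved linear convergence of the mismatched method, with suitable parameters, if a fixed point exists and $G,F^*$ are strongly convex with $\gamma_G\gamma_{F^*}>2\|A-V\|^2$. They explained why their argument stops when one modulus vanishes and gave divergent examples. They also asked when a fixed point exists. Naldi and Schneppe [19] obtained existence and uniqueness for $\gamma_G\gamma_{F^*}>\frac14\|A-V\|^2$. Results for other splitting methods [6, 7, 8], and most recently those of Pesquet and Roldán [21], assume monotonicity or semimonotonicity conditions that compensate for the mismatch. For linear iterations one can add a shift [9].

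We impose no compensating condition and ask what happens for a typical $V$. The starting point is that a mismatch can help.

**Example 1.1.** Let $m=n=1$, $A=0$, $b=1$, $F(t)=t^2/2$ and $G(x)=x^4/4$. Then $y^i\to1$ linearly. For $V=A$ and $x^0\neq0$, the primal iterates decay only like $i^{-1/2}$. For every $V\ne A$ they converge linearly to $-V^{1/3}$, where $G''>0$.

The mechanism is general. If $F$ is smooth, a mismatch of size $\delta$ destroys monotonicity only to order $\delta^2$. Near a solution it also tilts the objective by the vector $(V-A)^*y^*$, and a typical tilt of size $\delta$ creates curvature of order at least $\delta$. The difficulty is that the tilt depends on the unknown fixed point and comes from the same operator that destroys monotonicity.

We prove three results.

- **Smooth $F$, arbitrary $G$, fixed data (Theorem 3.1).** Iteration (2) converges linearly, from all points of a prescribed ball, for all but a fraction $O(\delta)$ of the mismatches of size at most $\delta$. The matched iteration need not converge linearly, and (1) may have many solutions.
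- **Arbitrary $F$ and $G$ (Theorem 3.2).** Over data with a unique minimizer, the average exceptional fraction tends to zero with $\delta$.
- **Least squares in any dimension (Theorem 3.3).** For Gaussian mismatch of size $\delta$, there is exactly one fixed point and it is locally linearly attracting, except with probability at most $C\delta\operatorname{diam}(\operatorname{dom}G)/\|y^*\|$. The constant $C$ is absolute.

All three assume $y^*\neq0$. For least squares this means that the data are not fitted exactly.

Several of the tools are known. Quadratic growth under generic linear tilts goes back to the theorems of Alexandrov and Mignot [18]; see also [10], and [2] for a smoothed analysis of matrix games. We use Minty's parametrization as in [1], and our growth condition is close to Fercoq's error bound for the smoothed gap [12]. The third result draws on the Kac–Rice method for counting equilibria [3, 13], on the characteristic polynomial approach to the spectral radius [4], and on a case of McMullen's inequality for the Wills functional [17].

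Section 2 contains the estimates, Section 3 the main theorems, and Section 4 examples. Section 5 concludes.

Throughout, $E=V-A$, $u=(x,y)$, $\|u\|_M^2=\langle Mu,u\rangle$, and $B(z,\rho)$ is a closed ball. To allow structured mismatch, such as a sparsity pattern, we fix a subspace $\mathcal L\subset\mathbb R^{m\times n}$ and equip

$$\mathcal B_\delta=\{A+E:\ E\in\mathcal L,\ \|E\|\le\delta\}$$

with normalized Lebesgue measure. A vector $y$ is *transversal* if $E\mapsto E^*y$ maps $\mathcal L$ onto $\mathbb R^n$. For $\mathcal L=\mathbb R^{m\times n}$ this just means $y\ne0$.

We use Mignot's theorem [18] in the following form. A maximal monotone operator $X$ on $\mathbb R^d$ is single-valued at almost every interior point $c$ of its domain, and there $X(c+h)\subset X(c)+DX(c)h+B(0,o(\|h\|))$.

## 2 Preliminaries

Rescaling $x$ by $\tau^{-1/2}$ and $y$ by $\sigma^{-1/2}$ multiplies $A$ and $V$ by $\sqrt{\tau\sigma}$. In all proofs we may therefore assume $\tau=\sigma=1$ and $\kappa:=1-\|A\|^2>0$.

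### 2.1 Subdifferential reformulation

Define

$$H_V(u)=\begin{pmatrix}\partial G(x)+V^*y\\ \partial F^*(y)-Ax\end{pmatrix},\qquad M=\begin{pmatrix}I&-A^*\\-A&I\end{pmatrix}.$$

The fixed points of (2) are the solutions of $(0,b)\in H_V(\hat u)$. The preconditioner $M$ from [14] satisfies $0\prec M\preceq2I$ and $\|u\|_M^2\ge\kappa\|y\|^2$.

A *graph point* is a tuple $(x,p,y,q)$ with $p\in\partial G(x)$ and $q\in\partial F^*(y)$. Given a reference graph point $(\hat x,\hat p,\hat y,\hat q)$, write $\Delta x=x-\hat x$, and similarly for the other components. Put

$$\mathcal D=\langle\Delta x,\Delta p\rangle+\langle\Delta y,\Delta q\rangle\ge0,\qquad r=(r_1,r_2)=(\Delta p+A^*\Delta y,\ \Delta q-A\Delta x).$$

The reference point has *primal growth* $\alpha$, respectively *dual growth* $\beta$, if all graph points satisfy

$$\alpha\|\Delta x\|^2\le\mathcal D+\|r\|^2,\qquad\text{respectively}\qquad\beta\|\Delta y\|^2\le\mathcal D+\|r\|^2.$$

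We identify a fixed point with the graph point $(\hat x,-V^*\hat y,\hat y,A\hat x+b)$.

**Theorem 2.1.** Let $\|E\|\le\delta$. Suppose that a fixed point $\hat u$ has primal and dual growth $\alpha,\beta\in(0,\kappa]$ with $\alpha\beta\ge1000\,\delta^2$. Then every orbit of (2) satisfies

$$\big(1+\tfrac1{40}\min(\alpha,\beta)\big)\|u^{i+1}-\hat u\|_M^2\le\|u^i-\hat u\|_M^2 .$$

*Proof.* Let $d=u^{i+1}-u^i$ and $Y=\|y^i-\hat y\|$. The optimality conditions of the two proximal steps give a graph point over $u^{i+1}$ with

$$r=-Md-(E^*(y^i-\hat y),0).$$

Put $\mathcal S=\|d\|_M^2+2\mathcal D$. Since $\langle r,\Delta u\rangle=\mathcal D$,

$$\|u^i-\hat u\|_M^2-\|\Delta u\|_M^2=\mathcal S+2\langle E\Delta x,y^i-\hat y\rangle. \tag{3}$$

We have $\mathcal D+\|r\|^2\le4\mathcal S+2\delta^2Y^2$. Dual growth and $\beta\le\kappa$ give

$$\beta Y^2\le2\beta\|\Delta y\|^2+2\|d\|_M^2\le10\mathcal S+4\delta^2Y^2.$$

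As $\delta^2\le\beta/1000$, it follows that $\beta Y^2\le11\mathcal S$ and $\mathcal D+\|r\|^2\le5\mathcal S$. Hence the last term of (3) has modulus at most $2\delta\sqrt{55/(\alpha\beta)}\,\mathcal S\le\mathcal S/2$. Finally, $\|\Delta u\|_M^2\le2\|\Delta u\|^2\le20\mathcal S/\min(\alpha,\beta)$. ∎

Unbounded domains will be handled by truncation. Suppose the set $\mathcal Z$ of saddle points is nonempty and lies in the interior of a product $K=K_1\times K_2$ of closed balls. Add the indicator of $K_1$ to $G$ and that of $K_2$ to $F^*$. We use three facts.

- **(T1)** A truncated orbit that stays in $\operatorname{int}K$ is an orbit of (2), because the subdifferentials are unchanged there.
- **(T2)** The truncated iteration has a fixed point for every $V$, by Brouwer's theorem.
- **(T3)** These fixed points approach $\mathcal Z$ uniformly as $V\to A$. Indeed, the truncated saddle points form a convex set that agrees with $\mathcal Z$ in $\operatorname{int}K$, and hence equals $\mathcal Z$. The claim follows by compactness.

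### 2.2 Growth at a generic fixed point

Call a map $k:\mathbb R^d\to\mathbb R^d$ *cocoercive* if $\langle k(z)-k(z'),z-z'\rangle\ge\frac12\|k(z)-k(z')\|^2$ for all $z,z'$. Call $z$ *steep* if $\|k(z')-k(z)\|>\frac12\|z'-z\|$ for some $z'$.

**Lemma 2.2.** Let $k$ be cocoercive with values in a ball of radius $R$. In any ball of radius $\rho\ge R$, the steep points have measure at most $C_dR\rho^{d-1}$.

*Proof.* The map $k$ is Lipschitz and $\operatorname{div}k\ge0$ almost everywhere. Let $z$ be steep, with witness $z'$, and put $v=k(z')-k(z)$ and $w=k(z+h)-k(z)$. Cocoercivity at $z+h$ and $z'$, together with Young's inequality, gives

$$\langle w,h\rangle\ge\langle v,h\rangle-\tfrac12\|z'-z\|^2\ge\langle v,h\rangle-2\|v\|^2.$$

Let $\|h\|=\ell:=8\|v\|\le16R$. Then $\langle w,h\rangle\ge\ell^2/32$ on the cap $\langle v,h\rangle\ge\frac12\|v\|\ell$, and $\langle w,h\rangle\ge0$ elsewhere. By the divergence theorem,

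$$\int_{B(z,\ell)}\operatorname{div}k\ge c_d\ell^d.$$

Vitali's covering lemma now bounds the measure of the steep points by a constant times the integral of $\operatorname{div}k$ over the concentric ball of radius $17\rho$. By the divergence theorem again, this integral is at most $C_dR\rho^{d-1}$. ∎

Let $\Lambda=\operatorname{diag}(\lambda_1I,\lambda_2I)$ with $\lambda_1,\lambda_2>0$ and $\lambda_1\lambda_2\ge16\|E\|^2$. Then $|\langle Ex,y\rangle|\le\frac18\|u\|_\Lambda^2$, so $H_V+\Lambda$ is maximal and strongly monotone. For $z=(z_1,z_2)$ define

$$u(z)=(H_V+\Lambda)^{-1}z,\qquad J(z)=z-\Lambda u(z)\in H_V(u(z)).$$

Each $z$ determines the graph point $(x,J_1-V^*y,y,J_2+Ax)$. Differences satisfy $\langle\Delta z,\Delta u\rangle\ge\frac12\|\Delta u\|_\Lambda^2$, which implies

$$\|\Delta J\|_{\Lambda^{-1}}\le\|\Delta z\|_{\Lambda^{-1}},\qquad\|\Delta u\|_\Lambda\le2\|\Delta z\|_{\Lambda^{-1}}. \tag{4}$$

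It also implies that the partial maps $k_1:z_1\mapsto\lambda_1x(z)$ and $k_2:z_2\mapsto\lambda_2y(z)$ are cocoercive.

**Lemma 2.3.** Take the graph point of $\hat z$ as reference point. If $\hat z_1$ is not steep for $k_1(\cdot,\hat z_2)$, then all graph points satisfy

$$\tfrac{\lambda_1}8\|\Delta x\|^2\le\mathcal D+\tfrac1{2\lambda_2}\|\Delta q-A\Delta x\|^2. \tag{5}$$

If $\hat z_2$ is not steep for $k_2(\hat z_1,\cdot)$, then all graph points satisfy

$$\tfrac{\lambda_2}8\|\Delta y\|^2\le\mathcal D+\tfrac1{2\lambda_1}\|\Delta p+V^*\Delta y\|^2. \tag{6}$$

*Proof.* The exchange of $(G,x,A,V)$ with $(F^*,y,-V^*,-A^*)$ turns (5) into (6), so we prove (5). The convex functions

$$g(\xi)=G(\hat x+\xi)-G(\hat x)-\langle\hat p,\xi\rangle,\qquad f(\eta)=F^*(\hat y+\eta)-F^*(\hat y)-\langle\hat q,\eta\rangle+\tfrac{\lambda_2}2\|\eta\|^2$$

and $\Phi(\xi)=g(\xi)+f^*(A\xi)$ are nonnegative and vanish at $0$. The conjugate $f^*$ is smooth.

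Let $\zeta\in\partial\Phi(\xi)$ and $\eta=\nabla f^*(A\xi)$. Then $\zeta-A^*\eta\in\partial g(\xi)$ and $A\xi\in\partial f(\eta)$. Consequently $\langle\zeta,\xi\rangle\ge\lambda_2\|\eta\|^2$ and

$$(\hat x+\xi,\hat y+\eta)=u(\hat z_1+\zeta+E^*\eta+\lambda_1\xi,\ \hat z_2).$$

Since $\hat z_1$ is not steep,

$$\lambda_1\|\xi\|\le\|\zeta\|+\|E\|\|\eta\|\le\|\zeta\|+\tfrac14\sqrt{\lambda_1\|\xi\|\|\zeta\|}.$$

Thus $\|\zeta\|\ge\frac{\lambda_1}2\|\xi\|$.

This error bound gives quadratic growth by a standard argument (cf. [11]). For any $\xi$ let $\xi'=\operatorname{prox}_{2\Phi/\lambda_1}(\xi)$. Then $\frac{\lambda_1}2(\xi-\xi')\in\partial\Phi(\xi')$, so $\|\xi-\xi'\|\ge\|\xi'\|$ and

$$\Phi(\xi)\ge\tfrac{\lambda_1}2\|\xi-\xi'\|^2\ge\tfrac{\lambda_1}8\|\xi\|^2.$$

On the other hand, $g(\Delta x)\le\langle\Delta p,\Delta x\rangle$ and $f(\eta)\ge\langle\Delta q,\eta-\Delta y\rangle+\frac{\lambda_2}2\|\eta\|^2$ for all $\eta$. Taking conjugates shows that $\Phi(\Delta x)$ is at most the right side of (5). ∎

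We now solve the fixed point equation for a part of the mismatch. This transfers Lemma 2.2 from points $z$ to operators $V$.

**Proposition 2.4.** Let $y_0$ be transversal. There are an open neighbourhood $\mathcal N$ of $y_0$ and a constant $C_0\ge1$, depending only on $y_0$ and $\mathcal L$, with the following property.

Let $\operatorname{dom}G$ lie in a ball of radius $R_1$, and let $\lambda_1,\lambda_2\in(0,1]$ satisfy $\lambda_1R_1\le\delta$ and $\lambda_1\lambda_2\ge C_0\delta^2$. Call $(V,b)$ *primal (dual) degenerate* if some fixed point with $\hat y\in\mathcal N$ fails to have primal (dual) growth $\lambda_1\lambda_2/16$.

(a) Suppose $\operatorname{dom}F^*$ lies in a ball of radius $R_2$ and $\lambda_2R_2\le\rho$. In $\mathcal B_\delta\times B(b_0,\rho)$, the primal degenerate pairs have relative measure at most $C_0\lambda_1R_1/\delta$. The dual degenerate pairs have relative measure at most $C_0\lambda_2R_2/\rho$.

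(b) Suppose $F^*$ is $\lambda_2$-strongly convex. For every $b$, the primal degenerate $V\in\mathcal B_\delta$ have measure at most $C_0\lambda_1R_1/\delta$.

*Proof.* The sets in question are $\sigma$-compact, hence measurable. Constants below depend only on $y_0$ and $\mathcal L$.

Choose a linear map $g\mapsto E_g\in\mathcal L$ with $E_g^*y_0=g$. Write $E_g^*y=N(y)g$, so that $N(y_0)=I$. Choose $\mathcal N$ such that $\|N(y)-I\|\le\frac12$ on it. Every $V\in\mathcal B_\delta$ decomposes as $V=V'+E_g$ with $g=E^*y_0$, where

$$\|g\|,\ \|E_g\|,\ \|V'-A\|\le C_1\delta.$$

We require $C_0\ge16C_1^2$. Fix $V'$ and form $u(z)$ and $J(z)$ with $V'$ in place of $V$.

(a) The fixed point equation for $(V,b)$ reads $(-N(\hat y)g,b)\in H_{V'}(\hat u)$. The fixed point is therefore the graph point of $z=(-N(\hat y)g,b)+\Lambda\hat u$, and

$$(g,b)=\Psi(z):=\big(-N(y(z))^{-1}J_1(z),\ J_2(z)\big).$$

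All points $z$ that arise in this way lie in a product of two balls with radii $C\delta$ and $2\rho$. The map $\Psi$ is locally Lipschitz on $\{y(z)\in\mathcal N\}$, and at almost all of these points

$$D\Psi=\begin{pmatrix}-N^{-1}&0\\0&I\end{pmatrix}\left[DJ+\begin{pmatrix}E_g^*Dy\\0\end{pmatrix}\right].$$

By (4), the bracket has operator norm at most $1+2C_1\delta/\sqrt{\lambda_1\lambda_2}\le\frac32$ with respect to $\|\cdot\|_{\Lambda^{-1}}$. Hence $|\det D\Psi|\le C$.

Inequality (5) implies primal growth $\lambda_1\lambda_2/16$. Inequality (6) for $V'$ implies the same dual growth, because

$$\tfrac1{2\lambda_1}\|\Delta p+V'^*\Delta y\|^2\le\tfrac1{\lambda_1}\|r_1\|^2+\tfrac{\lambda_2}{16}\|\Delta y\|^2.$$

Thus primal degenerate pairs are images of points that are steep in $z_1$, and dual degenerate pairs are images of points that are steep in $z_2$. By Lemma 2.2, Fubini's theorem and the area formula, the corresponding sets of $(g,b)$ have measure at most

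$$C\lambda_1R_1\delta^{n-1}\rho^m\qquad\text{and}\qquad C\lambda_2R_2\delta^n\rho^{m-1}.$$

Integrating over $V'$, which ranges over a set of volume at most $C\delta^{\dim\mathcal L-n}$, proves (a).

(b) Form $u(z)$ and $J(z)$ with the convex function $F^*-\frac{\lambda_2}2\|\cdot\|^2$ in place of $F^*$, and freeze $z_2=b$. A fixed point of the original iteration equals $u(z_1,b)$ for $z_1=-N(\hat y)g+\lambda_1\hat x$, and $g=\Psi_1(z_1,b)$. As in (a), this map of $z_1$ has bounded Jacobian, so the steep points produce a set of $g$ of measure at most $C\lambda_1R_1\delta^{n-1}$.

At every other point, (5) gives, in terms of the original $F^*$,

$$\tfrac{\lambda_1}8\|\Delta x\|^2\le\mathcal D-\lambda_2\|\Delta y\|^2+\tfrac1{2\lambda_2}\|r_2-\lambda_2\Delta y\|^2\le\mathcal D+\tfrac1{\lambda_2}\|r_2\|^2.$$

This implies the required primal growth. Integration over $V'$ completes the proof. ∎

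### 2.3 Technical estimates for Gaussian mismatch

In this subsection all constants are absolute. We write $e_k(S)$ for the sum of the principal $k\times k$ minors of $S$, and $\phi_\varsigma$ for the density of the centred Gaussian on $\mathbb R^n$ with covariance $\varsigma^2I$.

**Lemma 2.5.** Let $T\in\mathbb R^{n\times n}$ be symmetric with $0\preceq T\prec I$, let $P\in\mathbb R^{m\times n}$ satisfy $\|P\|\le1$, and let $W=(w,W')\in\mathbb R^{n\times(1+n)}$. Let $Z=\operatorname{diag}(1,\Gamma')$, where $\Gamma'$ is an $n\times(m-1)$ standard Gaussian matrix. Define

$$h(\mu)=\mu(I-T)(I-\mu T)^{-1},\qquad f(\mu)=\det\big(I+WZPh(\mu)\big),\qquad a=\sum_{k\ge1}2^kk!\,e_k(W'^*W').$$

Then

$$\mathbb E\big[\,|f(1)|\,\mathbf 1\{f\text{ has a zero with }|\mu|\le1\}\big]\le C(a+\|w\|^2).$$

*Proof.* Work in an eigenbasis of $T$. The diagonal entries $h_j(\mu)$ are Möbius maps of the closed unit disc into itself. Put $\Sigma=WW^*$ and $\varepsilon=\operatorname{tr}\Sigma\le a+\|w\|^2$. By the Cauchy–Binet formula, $f=1+\sum_{k\ge1}f_k$ with

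$$f_k=\sum_{|I|=|J|=k}\det Z_{IJ}\,\det(PhW)_{JI}.$$

The nonzero $k\times k$ minors of $Z$ are distinct minors of $\Gamma'$ of order $k$ or $k-1$. Distinct minors of $\Gamma'$ are orthogonal in $L^2$, and one of order $k$ has second moment $k!$. Exterior powers of $P$ are contractions. With $h_I=\prod_{j\in I}h_j$ we therefore obtain

$$\mathbb E|f_k(\mu)-f_k(\mu')|^2\le k!\sum_{|I|=k}|h_I(\mu)-h_I(\mu')|^2\det\Sigma_{II}. \tag{7}$$

Moreover, $f_k$ and $f_l$ are orthogonal when $|k-l|\ge2$.

*Case $\varepsilon>\frac16$.* Fischer's inequality, applied to $W^*W$, gives

$$e_k(\Sigma)\le e_k(W'^*W')+\|w\|^2e_{k-1}(W'^*W').$$

Using (7) with $\mu=1$ and $\mu'=0$,

$$\mathbb E|f(1)-1|^2\le2\sum_{k\ge1}k!\,e_k(\Sigma)\le2\big(a+\|w\|^2(1+a)\big).$$

Since $a+\|w\|^2>\frac16$, this yields $\mathbb E|f(1)|\le C(a+\|w\|^2)$.

*Case $\varepsilon\le\frac16$.* We may assume $\varepsilon>0$. Put $\varrho^2=\sum_j\Sigma_{jj}|h_j(\mu)-h_j(\mu')|^2$. By Hadamard's inequality and

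$$|h_I(\mu)-h_I(\mu')|^2\le k\sum_{j\in I}|h_j(\mu)-h_j(\mu')|^2,$$

the right side of (7) is at most $k^2\varepsilon^{k-1}\varrho^2$. Gaussian polynomials of degree at most $k$ satisfy $\|\cdot\|_{L^4}\le3^{k/2}\|\cdot\|_{L^2}$ [15]. Summing over $k$ gives $\|f(\mu)-f(\mu')\|_{L^4}\le C\varrho$.

Let $\mu$ run from $0$ to $1$ and then once around the unit circle. Each $h_j$ traces a curve of length at most $1+2\pi$. Parametrize the path by $t=\sum_j\Sigma_{jj}\ell_j$, where $\ell_j$ is the length traced by $h_j$ so far. Then $0\le t\le8\varepsilon$ and $\varrho^2\le2|t-t'|$. Dyadic chaining shows that $f^\sharp=\max_{|\mu|=1}|f(\mu)-1|$ satisfies

$$\|f^\sharp\|_{L^4}\le C\sum_{l\ge0}\big(2^l(2^{-l}\varepsilon)^2\big)^{1/4}\le C\sqrt\varepsilon.$$

If $f$ has a zero in the closed disc, then $f^\sharp\ge1$ by the maximum principle, and so $|f(1)|\le2(f^\sharp)^4$. The expectation in question is thus at most $C\varepsilon^2$. ∎

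The quantity $a$ contains the weights $k!$. The exponential bound in the next lemma is exactly what is needed to absorb them.

**Lemma 2.6.** Let $X$ be the subdifferential of a finite convex function on $\mathbb R^n$, with values in a set of diameter $d$, and let $S=DX$. For $\lambda,\varsigma,\bar\varsigma>0$,

$$\int\det(I+\lambda S(c))\,\phi_\varsigma(c)\,dc\le e^{\lambda d\sqrt n/\varsigma}, \tag{8}$$

$$\int_0^{\bar\varsigma}\!\!\int\langle S(c)c,c\rangle\,\phi_\varsigma(c)\,dc\,d\varsigma\le\bar\varsigma^2d\sqrt n. \tag{9}$$

*Proof.* Translate the values of $X$ into $B(0,d)$ and put $t=\lambda d/\varsigma$. The map $c\mapsto c+\lambda X(c)$ is injective and moves points by at most $\lambda d$. The area formula on its set of differentiability bounds the left side of (8) by

$$(2\pi)^{-n/2}\int e^{-(\|v\|-t)_+^2/2}\,dv=\frac1{I_{n+1}}\int_0^\infty(\rho+t)^n\rho e^{-\rho^2/2}\,d\rho=\sum_{k=0}^n\binom nkt^k\frac{I_{n+1-k}}{I_{n+1}},$$

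where $I_p=\int_0^\infty\rho^pe^{-\rho^2/2}d\rho$. For $p\ge1$ we have $I_p^2\le I_{p-1}I_{p+1}=I_{p+1}^2/p$. The $k$th term is therefore at most $(t\sqrt n)^k/k!$, which proves (8).

For (9), write $c=\varsigma g$ with $g$ standard Gaussian. The function $\varsigma\mapsto\langle X(\varsigma g),g\rangle$ is nondecreasing and has total variation at most $d\|g\|$. For almost every $(\varsigma,g)$ its derivative is $\langle S(\varsigma g)g,g\rangle$. Now use $\mathbb E\|g\|\le\sqrt n$. ∎

## 3 Convergence rates

We say that (2) *converges linearly on* $B(0,R)$ if there are a fixed point $\hat u$ and constants $C$ and $\omega<1$ such that $\|u^i-\hat u\|\le C\omega^i$ whenever $\|u^0\|\le R$.

The first theorem concerns one fixed problem. Its assumption on $F^*$ holds whenever $F$ has a Lipschitz gradient, and also for the Kullback–Leibler data term with positive counts.

**Theorem 3.1.** Let $F^*$ be strongly convex on bounded sets. Suppose that the set of saddle points is nonempty and bounded, and that the dual solution $y^*$ is transversal. For every $R>0$ there is a constant $C$ with the following property.

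If $0<C\delta\le\varepsilon\le1$, then for all $V\in\mathcal B_\delta$ outside a set of measure at most $\varepsilon$, iteration (2) has a fixed point $\hat u$ with

$$\|u^i-\hat u\|\le C(1-\varepsilon\delta/C)^i\qquad\text{whenever }\|u^0\|\le R.$$

In particular, linear convergence on $B(0,R)$ fails for at most a fraction $C\delta$ of $\mathcal B_\delta$. The distance of $\hat u$ from the saddle points tends to zero with $\delta$.

*Proof.* Enlarge $R$ so that all saddle points lie in $B(0,R-1)$. Choose $R_1>R$ such that $\|u^0\|,\|\hat u\|\le R$ and $\|u-\hat u\|_M\le\|u^0-\hat u\|_M$ imply $\|u\|<R_1$. Truncate both functions to the balls of radius $R_1$ about the origin. The truncated $F^*$ is $\lambda_2$-strongly convex for some $\lambda_2\in(0,\kappa]$, so every fixed point has dual growth $\beta=\lambda_2$.

Take $\mathcal N$ and $C_0$ from Proposition 2.4 with $y_0=y^*$. By (T2) and (T3), for small $\delta$ the truncated iteration has a fixed point with $\|\hat u\|\le R$ and $\hat y\in\mathcal N$. Put

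$$\lambda_1=\frac{\varepsilon\delta}{C_0R_1},\qquad\alpha=\frac{\lambda_1\lambda_2}{16}.$$

If $C$ is large, then $C\delta\le\varepsilon\le1$ implies that $\delta$ is small, that $\lambda_1\lambda_2\ge C_0\delta^2$, and that $\alpha\beta\ge1000\delta^2$. By Proposition 2.4(b), $\hat u$ has primal growth $\alpha$ outside a set of measure at most $\varepsilon$.

Theorem 2.1 gives the stated rate for the truncated iteration. By the choice of $R_1$ and (T1), its orbits from $B(0,R)$ are orbits of (2). ∎

For nonsmooth $F$, the mismatch still supplies primal growth, and generic data supply dual growth.

**Theorem 3.2.** Let $F$ and $G$ be arbitrary proper, convex, lower semicontinuous functions. Let $\mathcal U\subset\mathbb R^m$ be a bounded measurable set of data for which (1) has a unique minimizer and a saddle point with transversal $y^*$. Fix $R>0$, and let $\varphi_\delta(b)$ be the fraction of $V\in\mathcal B_\delta$ for which (2) does not converge linearly on $B(0,R)$. Then

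$$\lim_{\delta\to0}\int_{\mathcal U}\varphi_\delta(b)\,db=0.$$

*Proof.* The linearly convergent pairs $(V,b)$ form a $\sigma$-compact set, so $\varphi_\delta$ is measurable.

The optimal value of (1) is a convex function of $b$, and the dual component of any saddle point is a subgradient of it. By Mignot's theorem, almost every $b_0\in\mathcal U$ has a unique saddle point $(x_0,y_0)$ and a constant $L\ge1$ such that

$$\|y-y_0\|\le L\|b-b_0\|$$

for all saddle points $(x,y)$ belonging to nearby $b$.

Fix such a $b_0$ and $\varepsilon_0\in(0,1)$. Take $\mathcal N$ and $C_0$ from Proposition 2.4, and set

$$\varepsilon=\frac{\varepsilon_0}{2C_0},\qquad R_1=\frac{\varepsilon}{1024L}.$$

The maximal monotone operator $H_A^{-1}$ is single-valued at $(0,b_0)$. It is therefore nonempty-valued near this point and upper semicontinuous at it [22, Ch. 12]. For all small $\rho$ and all $b\in B(b_0,\rho)$, saddle points thus exist and lie in $B(x_0,R_1/2)\times B(y_0,L\rho)$. We may also assume $B(y_0,2L\rho)\subset\mathcal N$. Truncate to

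$$K=B(x_0,R_1)\times B(y_0,2L\rho).$$

For small $\delta$, apply Proposition 2.4(a) twice. For primal growth use $(\lambda_1,\lambda_2)=(\varepsilon\delta/R_1,\,1/(2L))$, and for dual growth use $(\delta/R_1,\,\varepsilon/(2L))$. In both cases $\lambda_1\lambda_2=512\delta$. Outside a fraction $\varepsilon_0$ of $\mathcal B_\delta\times B(b_0,\rho)$, the fixed point $\hat u$ from (T2) therefore has growth $\alpha=\beta=32\delta$. For these pairs, Theorem 2.1 applies to the truncated iteration.

To remove the truncation, fix $b\in B(b_0,\rho)$ with a unique saddle point $u^*$. Choose $\ell>0$ such that the closed $M$-ball of radius $3\ell$ about $u^*$ lies in $\operatorname{int}K$. For $V=A$, the distance $\|u^i-u^*\|_M$ decreases to zero [5, 14], uniformly on $B(0,R)$ by Dini's theorem. By continuity in $V$ and (T3), there are $i_0$ and $\delta(b)>0$ such that

$$\|u^{i_0}-u^*\|_M\le\ell,\qquad\|\hat u-u^*\|_M\le\ell$$

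whenever $\|E\|\le\delta(b)$ and $\|u^0\|\le R$. For a nonexceptional pair, the truncated orbit from $u^{i_0}$ stays within $M$-distance $2\ell$ of $\hat u$. By (T1) it is the orbit of (2). Dominated convergence now gives

$$\limsup_{\delta\to0}\int_{\mathcal U\cap B(b_0,\rho)}\varphi_\delta\le\varepsilon_0|B(b_0,\rho)|.$$

This holds for almost every $b_0\in\mathcal U$ and all small $\rho$. By Vitali's theorem, countably many disjoint such balls of radius at most $1$ cover almost all of $\mathcal U$. Their total volume is bounded independently of $\varepsilon_0$. Sum over them and let $\varepsilon_0\to0$. ∎

These two theorems do not say how small $\delta$ must be for a large problem. The next one gives an explicit answer for uniqueness and local convergence. The bound involves neither the dimensions nor the conditioning of $A$.

**Theorem 3.3.** Let $F=\frac12\|\cdot\|^2$, $\sigma=1$ and $\tau\|A\|^2<1$. Let $\operatorname{dom}G$ have diameter $d<\infty$, and suppose $y^*=Ax^*+b\ne0$. Let

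$$V=A+s\Gamma,\qquad s\text{ uniform on }[s_1/2,s_1],\qquad s_1=\frac\delta{\sqrt m+\sqrt n},$$

where $\Gamma$ is an independent standard Gaussian matrix, so that $\mathbb E\|V-A\|\le\delta$. With probability at least

$$1-C\,\frac{\delta\,d}{\|y^*\|},$$

iteration (2) has exactly one fixed point and converges to it linearly from all sufficiently close starting points. The constant $C$ is absolute.

*Proof.* Rescaling to $\tau=1$ leaves $\delta d$ unchanged. Put $t=\|y^*\|$ and $\theta=\delta d/t$. We may assume $\theta\le\frac1{16}$.

*Step 1: reduction to unstable zeros.* For $z\in\mathbb R^n$ put

$$x(z)=\operatorname{prox}_G(z),\quad y(z)=Ax(z)+b,\quad c(z)=z-x(z)+A^*y(z),\quad\Theta(z)=c(z)+E^*y(z).$$

Fixed points correspond bijectively to zeros of $\Theta$. At almost every $z$, the derivative $Q=Dx(z)$ exists and is symmetric with $0\preceq Q\preceq I$. Call a zero *stable* if $Q$ exists there and $(I-V^*A)Q$ has spectral radius less than one. Call it *unstable* otherwise.

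In the variables $x$ and $v=y-Ax-b$, the iteration is

$$(x,v)\mapsto\big(\operatorname{prox}_G(x-V^*(Ax+b+v)),\ v/2\big).$$

At a stable zero this map is differentiable with spectral radius less than one. The fixed point is then locally linearly attracting by Ostrowski's theorem [20, §10.1].

A stable zero also has $\det D\Theta=\det(I-(I-V^*A)Q)>0$, so it is isolated and has index $+1$. Since $\Theta(z)-z$ is bounded, $\Theta$ has degree one. If every zero is stable, there is thus exactly one.

At any zero, monotonicity of $\partial G$ gives $\|y-y^*\|^2\le\|E\|\,d\,\|y\|$. If $\|E\|d\le t/6$, all zeros therefore lie in

$$\Omega=\{z:\|y(z)-y^*\|\le t/2\}.$$

By Markov's inequality this condition fails with probability at most $6\theta$. It remains to show that the number $\nu$ of unstable zeros in $\Omega$ satisfies $\mathbb E\nu\le C\theta$.

*Step 2: the Kac–Rice formula.* For fixed $s$,

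$$\mathbb E_\Gamma\nu=\int_\Omega\mathbb E\big[\,|\det D\Theta(z)|\,\mathbf 1_{\rm unstable}\ \big|\ E^*y=-c\,\big]\,\phi_{s\|y\|}(c)\,dz, \tag{10}$$

where $y=y(z)$ and $c=c(z)$. As $\Theta$ is only Lipschitz, we derive this directly.

Let $e=y^*/t$ and write $E=E'+eg^*$, where $g=E^*e$ is independent of $E'$. On $\Omega$ we have $\langle e,y\rangle\ge t/2$, and $\Theta(z)=0$ is equivalent to

$$g=\Psi(z):=-\frac{c+E'^*y}{\langle e,y\rangle}.$$

The map $\Psi$ is locally Lipschitz near $\Omega$, with $|\det D\Psi|=\langle e,y\rangle^{-n}|\det D\Theta|$ at $g=\Psi(z)$. Apply the area formula for fixed $E'$. Null sets of $z$, including the points where $Q$ does not exist, contribute nothing. The resulting weight $\langle e,y\rangle^{-n}\phi_s(\Psi(z))$ is the conditional density of $E^*y$ at $-c$ given $E'$. Averaging over $E'$ gives (10).

*Step 3: the conditional expectation.* Fix $z$ and put $T=Q^{1/2}(I-A^*A)Q^{1/2}$. Then $T\succeq0$ and

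$$I-T=(I-Q)+Q^{1/2}A^*AQ^{1/2},\qquad\det Dc=\det(I-T).$$

If $I-T$ is singular, some $\xi\ne0$ satisfies $Q\xi=\xi$ and $A\xi=0$. Then $D\Theta\,\xi=0$ and the integrand in (10) vanishes. Otherwise define

$$U=(I-T)^{-1/2}Q^{1/2},\qquad P=AU^*,\qquad S=U^*U=Q(Dc)^{-1}.$$

We have $\|P\|\le1$ and, with $h$ from Lemma 2.5,

$$\det\big(I-\mu(I-V^*A)Q\big)=\det(I-\mu T)\,f(\mu),\qquad f(\mu)=\det\big(I+UE^*Ph(\mu)\big).$$

Hence $|\det D\Theta|=|f(1)|\det Dc$, and instability means that $f$ has a zero with $|\mu|\le1$.

Choose an orthonormal basis of $\mathbb R^m$ that starts with $y/\|y\|$. Conditioned on $E^*y=-c$, we have $E^*=(-c/\|y\|,\ s\Gamma')$ with $\Gamma'$ standard Gaussian. So Lemma 2.5 applies with $w=-Uc/\|y\|$ and $W'=sU$. It bounds the conditional expectation in (10) by

$$C\big(\bar a+t^{-2}\langle Sc,c\rangle\big)\det Dc,$$

where

$$\bar a=\sum_{k\ge1}k!\,e_k(2s_1^2S)=\int_0^\infty e^{-\lambda}\det(I+2\lambda s_1^2S)\,d\lambda-1. \tag{11}$$

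*Step 4: integration.* Let $X(c)$ be the set of minimizers of $G(x)+\frac12\|Ax+b\|^2-\langle c,x\rangle$. This operator satisfies the assumptions of Lemma 2.6, and $x(z)\in X(c(z))$. For almost every $c$, the operator $X$ is single-valued and differentiable at $c$. There is then exactly one $z$ with $c(z)=c$, and the chain rule gives $S=DX(c)$ wherever $S$ is defined.

We may therefore change variables from $z$ to $c$, which absorbs $\det Dc$. Next average over $s$, and for each fixed $c$ substitute $\varsigma=s\|y\|\in[s_1t/4,\,2s_1t]$. This yields

$$\mathbb E\nu\le\frac C{s_1t}\int_{s_1t/4}^{2s_1t}\!\int\big(\bar a(c)+t^{-2}\langle S(c)c,c\rangle\big)\phi_\varsigma(c)\,dc\,d\varsigma.$$

In this range $2s_1^2d\sqrt n/\varsigma\le8\theta$. By (8) and (11),

$$\int\bar a\,\phi_\varsigma\,dc\le\frac1{1-8\theta}-1\le16\theta.$$

By (9), the second term contributes at most $Cs_1d\sqrt n/t\le C\theta$. Thus $\mathbb E\nu\le C\theta$. ∎

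## 4 Examples

### 4.1 Sharpness

In both examples, $F=\frac12\|\cdot\|^2$ and $\mathcal L=\mathbb R^{m\times n}$.

**Example 4.1 (The order $\delta$ is optimal).** Let $A=\operatorname{diag}(1,0)$ and $b=(0,1)$. Let $G(x)=x_1^2/(2x_2)$ on $[-1,1]\times[1,2]$ and $G=\infty$ elsewhere. Then $y^*=(0,1)$, so Theorems 3.1 and 3.3 apply.

For $V=(v_{jk})$ near $A$, the fixed point equations give $y=(x_1,1)$ and $x_1=-v_{21}x_2/(1+v_{11}x_2)$. The remaining condition is that $-\psi(x_2)-v_{22}$ lies in the normal cone of $[1,2]$ at $x_2$, where

$$\psi(t)=-\frac{v_{21}^2}{2(1+v_{11}t)^2}-\frac{v_{12}v_{21}t}{1+v_{11}t}.$$

Take $|v_{11}-1|\le\delta/8$, $v_{21}\in[\delta/16,\delta/8]$ and $v_{12}\in[\delta/4,\delta/2]$. On $[1,2]$,

$$\psi'(t)\le\frac{v_{21}(v_{21}-v_{12})}{(1+v_{11}t)^2}\le-c\delta^2.$$

Both $x_2=1$ and $x_2=2$ give fixed points when $v_{22}\in[-\psi(1),-\psi(2)]$. This interval has length at least $c\delta^2$ and lies within $O(\delta^2)$ of zero.

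For small $\delta$, a fraction at least $c'\delta$ of $\mathcal B_\delta$ therefore has two fixed points in $B(0,3)$. The same holds in the Gaussian model, whose density is at least $c\delta^{-4}$ on $\mathcal B_\delta$. So the order $\delta$ cannot be improved in either theorem, even for this single problem.

**Example 4.2 (A nonzero residual is needed).** Let $G$ be the indicator of the unit disc, $A=(0\ \ 1)$ and $b=1$. The unique saddle point is $x^*=(0,-1)$, $y^*=0$, and it is a fixed point for every $V$. For $V\neq0$, another fixed point is

$$\hat x=-V^*/\|V\|,\qquad\hat y=A\hat x+1.$$

The two differ unless $V$ is a positive multiple of $A$. The conclusion of Theorem 3.1 thus fails for almost every $V$.

### 4.2 Computerized tomography

Let $\mathcal R$ be a discrete Radon transform that does not annihilate constant images, and let $z$ be a sinogram. Consider

$$\min_x\ \tfrac12\|\mathcal Rx-z\|^2+\lambda\,\mathrm{Hub}(\nabla x)+G(x),$$

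where $\lambda>0$, the term $\mathrm{Hub}(\nabla x)$ is the Huber-smoothed total variation, and $G$ is convex and bounded below. In [16], $G$ is a Tikhonov term, which provides the required strong convexity. Here $G$ may be zero, a nonnegativity or box constraint, or an $\ell^1$ penalty.

Take $A=(\mathcal R;\nabla)$. Let $\mathcal L$ consist of the perturbations of the nonzero entries of $\mathcal R$, so that the gradient remains matched and the backprojector keeps its sparsity pattern. The objective is coercive and $F$ has a Lipschitz gradient. Transversality says exactly that every pixel is crossed by at least one ray with nonzero residual.

Under this condition, Theorem 3.1 gives linear convergence for all but a fraction $O(\delta)$ of these backprojectors, with the usual stepsizes. Unsmoothed total variation is covered if it is placed in $G$, but not if it is dualized as part of $F$.

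## 5 Conclusion

For a typical small adjoint mismatch and a nonzero residual, strong convexity is not needed for the existence of a fixed point or for linear convergence. The mismatch itself creates more curvature than it destroys. For least squares with Gaussian mismatch, uniqueness and stability are controlled in every dimension by the ratio of $\|A-V\|\operatorname{diam}(\operatorname{dom}G)$ to the residual.

These results concern most operators $V$ and do not certify a particular one. The constant in Theorem 3.1 depends on the problem, Theorem 3.2 gives no rate in $\delta$, and Theorem 3.3 gives only local attraction. Whether global convergence holds under the dimension-free condition of Theorem 3.3 remains open.
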